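\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}

\begin{document}

\title{A Greedy Proof of the Finite-Length Bounds for Distributed Testing Against Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sensor describes $n$ observations at rate $R$ to a detector, which must decide whether they are independent of its own observations. Espinosa, Silva and Piantanida showed that the Ahlswede--Csisz\'ar exponent is preserved when the \textsc{Type I} error vanishes sub-exponentially, and they bounded the gap to that exponent at finite $n$. We give a short, self-contained proof of both results. The test is built by adding acceptance regions one at a time, until no further region lowers the \textsc{Type I} error by more than $e^{-nR}$. This stopping rule enforces the rate constraint and, after one change of measure, also bounds the error. The proof needs no random codebook, covering lemma, method of types or rate-distortion theorem. It also gives stronger bounds: for a fixed \textsc{Type I} error, the loss in the exponent is $\mathcal{O}(n^{-1/2})$ instead of $\mathcal{O}(n^{-1/3}\log n)$.
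\end{abstract}

\section{Introduction}

Testing against independence is a basic model of detection under a communication constraint. One terminal observes $X_1^n$ and sends a message of rate $R$. A second terminal observes $Y_1^n$ and the message, and decides whether the two sequences follow a given joint law or are independent. Ahlswede and Csisz\'ar \cite{AC} found the best exponent $\xi(R)$ of the \textsc{Type II} error when the \textsc{Type I} error is at most a constant.

Espinosa, Silva and Piantanida \cite{ESP} let the \textsc{Type I} restriction $\epsilon_n$ tend to zero. They proved that the exponent is still $\xi(R)$ if the decay is sub-exponential \cite[Th.~1]{ESP}. Their main result \cite[Th.~2]{ESP} bounds the finite-length gap from both sides, for four families of sequences $(\epsilon_n)_n$. Its direct part cuts the sample into blocks and encodes each block with a lossy source code for the logarithmic loss. It then invokes the redundancy theorem of Zhang, Yang and Wei \cite{ZYW} and tunes the block length. Its converse part combines an information-spectrum inequality with moment bounds and tunes a second parameter. The present paper replaces both parts by elementary arguments that treat all $n$ and $\epsilon$ at once.

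\subsection{Summary of contributions}

\begin{enumerate}
\item We construct the test by a deterministic greedy rule (Lemma~\ref{lem:greedy}). The only counting in the construction is that a number in $[0,1]$ can increase by $e^{-nR}$ at most $e^{nR}$ times.
\item We combine this rule with Hoeffding's inequality and the classical weak converse to bound the gap explicitly for every $n$ and $\epsilon$ (Theorem~\ref{th:main}).
\item We obtain both theorems of \cite{ESP} by substitution. The same bounds answer a question raised in \cite[Sect.~IV-A]{ESP}: the order $n^{-1/3}\log n$ is not optimal.
\end{enumerate}

\subsection{Related works}

The closest work is that of Guo, Salehkalaibar, Draper and Yu \cite{GSDY}. They derive one-shot achievability bounds for the same problem from the generalized Poisson matching lemma \cite{LA} and the strong functional representation lemma. Other short routes to one-shot bounds are Verd\'u's covering lemma \cite{Verdu} and the likelihood encoder \cite{YAG}. Random coding is known to give losses of order $n^{-1/2}$ in neighbouring problems \cite{WKT,KV}, so that order is to be expected here. Our contribution is the simpler argument. Exponentially small \textsc{Type I} errors are treated in \cite{HK}, second-order converses in \cite{LHV}, and the wider literature is reviewed in \cite{WW}.

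Several ingredients are borrowed. Enlarging a code until it cannot be enlarged further is Feinstein's idea \cite{Feinstein}, and maximal codes are applied to source networks in \cite{CK}. Comparing a greedy solution with a fractional one through marginal gains comes from facility location \cite{CFN}; Barman and Fawzi \cite{BF} used it for channel coding. Scoring a codeword by its conditional probability of success given the encoder's input appears in \cite{Wyner,KV}. The converse below is the weak converse of \cite{AC} (see also \cite[Lemma~2.1]{LHV}), with the single-letterization of \cite{AK,Wyner}. On that side we only observe that it already beats the upper bounds of \cite{ESP}.

Section~\ref{sec:setting} fixes the notation. Sections~\ref{sec:asym} and~\ref{sec:finite} state the results, Section~\ref{sec:examples} gives two examples, and Section~\ref{sec:final} concludes. The proofs are in the Appendix.

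\section{Problem Setting and Preliminaries}
\label{sec:setting}

Let $P_{XY}$ be a law on a finite set $\mathbb{X}\times\mathbb{Y}$, and let $R>0$. Logarithms are natural and rates are in nats. Symbols of probability zero are removed from every alphabet. Write $\bX=X_1^n$ and $\bY=Y_1^n$. The hypotheses are
\[
H_0:\ (\bX,\bY)\sim P_{XY}^n,
\qquad
H_1:\ (\bX,\bY)\sim P_X^n P_Y^n .
\]
Probabilities, expectations and mutual informations refer to $H_0$ unless stated otherwise.

A test of rate $R$ consists of an encoder $f_n:\mathbb{X}^n\to\{1,\dots,\lfloor e^{nR}\rfloor\}$ and a decision $\phi_n(f_n(\bX),\bY)\in\{0,1\}$, both deterministic. Its \textsc{Type I} error is the probability of deciding $1$ under $H_0$. Its \textsc{Type II} error is the probability of deciding $0$ under $H_1$. Let $\beta_n(\epsilon,R)$ be the least \textsc{Type II} error among tests of rate $R$ with \textsc{Type I} error at most $\epsilon$. Define
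\begin{align}
\xi=\xi(R)&\triangleq\max\big\{I(U;Y):\ U-X-Y,\ I(U;X)\le R,\ |\mathbb{U}|\le|\mathbb{X}|+1\big\},\label{eq:xi}\\
\Delta_n(\epsilon)&\triangleq-\frac1n\log\beta_n(\epsilon,R)-\xi(R),
\end{align}
where $U-X-Y$ denotes a Markov chain. Data processing gives $0\le\xi\le R$.

The information density of a pair $(S,T)$ is
\[
\imath(s;t)\triangleq\log\frac{P_{ST}(s,t)}{P_S(s)P_T(t)}.
\]
Two constants appear in the bounds. The first is $C\triangleq\max_{x,y}|\imath(x;y)|$, denoted $C(P_{XY})$ in \cite{ESP}. It is finite when $P_{XY}$ has full support. For the second, fix a maximizer $U$ in \eqref{eq:xi} and a number $K>0$ such that, with probability one,
\[
|\imath(U;X)|\le K\quad\text{and}\quad|\imath(U;Y)|\le K .
\]
Such a $K$ exists because the alphabets are finite, and it does not depend on $n$ or $\epsilon$.

\subsection{Review of standard tools}

We use the chain rule, the data-processing inequality and the following tail bound.

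\begin{lemma}[Hoeffding \cite{Hoeffding}]
\label{lem:hoeffding}
Let $S$ be a sum of $m\ge1$ independent random variables with values in $[-K,K]$. For $t>0$, each of $\Pr[S\ge\E S+t]$ and $\Pr[S\le\E S-t]$ is at most $e^{-t^2/(2mK^2)}$.
\end{lemma}

We also need a classical single-letter bound \cite{AK,Wyner,AC}. Its proof is included in Appendix~\ref{app:single}.

\begin{lemma}
\label{lem:single}
Every encoder of rate $R$ satisfies $I(f_n(\bX);\bY)\le n\xi(R)$.
\end{lemma}

\section{Asymptotic Result}
\label{sec:asym}

As in \cite[Sect.~II]{ESP}, the restrictions $\epsilon_n$ are positive and tend to zero.

\begin{theorem}[{\cite[Th.~1]{ESP}}]
\label{th:asym}
If $\epsilon_n\to0$ and $1/\epsilon_n=o(e^{rn})$ for every $r>0$, then
\[
\lim_{n\to\infty}-\frac1n\log\beta_n(\epsilon_n,R)=\xi(R).
\]
\end{theorem}

The proof is in Appendix~\ref{app:deduce}. It does not require $P_{XY}$ to have full support.

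\section{Finite-length Result}
\label{sec:finite}

Let $D(R)\triangleq H(Y)-\xi(R)$ be the noisy distortion-rate function and $D'(R)$ its derivative. Since $D$ is non-increasing, $D'(R)\le0$. We use nothing else about it, so either one-sided derivative may be taken. Here is the main theorem of \cite{ESP}, with its eight inequalities written in terms of $\epsilon_n$.

\begin{theorem}[{\cite[Th.~2]{ESP}}]
\label{th:finite}
Let $R<H(X)$ and $C<\infty$, and consider the cases
\begin{itemize}
\item[i)] $\epsilon_n=1/\log n$;
\item[ii)] $\epsilon_n=n^{-p}$ with $0<p<2$;
\item[iii)] $\epsilon_n=n^{-p}$ with $p\ge2$;
\item[iv)] $\epsilon_n=e^{-n^p}$ with $0<p<1$.
\end{itemize}
Then
\begin{align}
\Delta_n(\epsilon_n)&\ge\left(\frac{D'(R)}{6}-\frac{C\sqrt{2\log(1/\epsilon_n)}}{\log n}-o(1)\right)\frac{\log n}{n^{1/3}}
&&\text{in cases i)--iii)},\label{eq:L1}\\
\Delta_n(\epsilon_n)&\ge\left(\frac{(1-p)D'(R)}{6}-\frac{\sqrt2\,C}{\log n}-o(1)\right)\frac{\log n}{n^{(1-p)/3}}
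&&\text{in case iv)},\label{eq:L2}\\
\Delta_n(\epsilon_n)&\le16\,C\sqrt{\epsilon_n}+\frac{\log(1/\epsilon_n)}{n}
&&\text{in cases i), ii)},\label{eq:U1}\\
\Delta_n(\epsilon_n)&\le8\sqrt2\,C\sqrt{\epsilon_n+n^{-2}}+\frac{2\log n}{n}
&&\text{in cases iii), iv)}.\label{eq:U2}
\end{align}
The upper bounds hold for every $n\ge2$ with $\epsilon_n\le1/2$.\footnote{The derivation in \cite{ESP} is for sufficiently large $n$, and in particular requires $\epsilon_n\le1/2$.}
\end{theorem}

We prove the following stronger statement, which implies Theorems~\ref{th:asym} and~\ref{th:finite}.

\begin{theorem}
\label{th:main}
For every $P_{XY}$, $R>0$, $n\ge1$ and $\epsilon\in(0,1)$,
\begin{align}
\Delta_n(\epsilon)&\ge-K\sqrt{\frac{8\log(3/\epsilon)}{n}}-\frac{\log(3/\epsilon)+\xi}{n},\label{eq:lower}\\
\Delta_n(\epsilon)&\le\min\left\{2C\epsilon+\frac1n\log\frac1{1-\epsilon},\ \ \frac{\epsilon\xi+n^{-1}\log2}{1-\epsilon}\right\}.\label{eq:upper}
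\end{align}
\end{theorem}

The proof is in Appendix~\ref{app:main}.

\subsection{Discussion of Theorem \ref{th:main}}

\textbf{(i)} A test amounts to a list of at most $e^{nR}$ subsets of $\mathbb{Y}^n$. The encoder names one subset, and the detector accepts $H_0$ if $\bY$ lies in it. If each listed subset has probability at most $e^{-b}$, then the \textsc{Type II} error is at most $e^{-b}$, whatever the encoder does. It remains to choose the list, and we do so greedily. The auxiliary variable $U$ serves only to select the level $b$ and to show that the greedy procedure cannot stop while the \textsc{Type I} error is large.

\textbf{(ii)} For comparison, a proof through the one-shot covering lemma draws $M$ random codewords and writes the probability that all of them fail as an $M$th power. It bounds this power by the inequality $(1-\theta\lambda/M)^M\le1-\theta+e^{-\lambda}$ (see \cite[Sect.~II]{LYV}). It then converts the covering of $\bX$ into a statement about the unseen $\bY$, and extracts a deterministic code. Proofs based on likelihood or Poisson encoders replace the middle steps by the analysis of a randomized selection rule. Here the stopping rule does the work of all these steps. What remains is a change of measure and a tail bound, which those proofs also need.

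\textbf{(iii)} The lower bound \eqref{eq:lower} does not require $\epsilon$ to be small. For fixed $\epsilon\in(0,1)$ it gives $\Delta_n(\epsilon)\ge-\mathcal{O}(n^{-1/2})$, the same order as in the centralized problem. The slower order in \cite{ESP} is therefore not a consequence of the communication constraint.

\subsection{Interpretation of Theorem \ref{th:main}}

For sub-exponentially vanishing $\epsilon_n$, Theorem~\ref{th:main} compares the optimal error with its exponential approximation as follows:
\[
e^{-\mathcal{O}(1+n\epsilon_n)}\ \le\ \frac{\beta_n(\epsilon_n,R)}{e^{-n\xi(R)}}\ \le\ e^{\mathcal{O}\left(\sqrt{n\log(1/\epsilon_n)}\right)} .
\]
In particular, when $\epsilon_n=\mathcal{O}(1/n)$, no test improves on $e^{-n\xi(R)}$ by more than a constant factor.

\section{Application Examples}
\label{sec:examples}

The examples are not used in the proofs.

\emph{Explicit constants.} Let $X$ be a fair bit, and let $Y$ be $X$ flipped with probability $\delta\in(0,1/2)$. Take $R=\log2-h(\gamma)$, where $h$ is the binary entropy and $\gamma\in(0,1/2)$. Put $\eta=\gamma(1-\delta)+\delta(1-\gamma)$. Mrs.\ Gerber's lemma \cite{WZ} states that $U-X-Y$ and $H(X|U)\ge h(\gamma)$ imply $H(Y|U)\ge h(\eta)$. Hence a maximizer $U$ is $X$ flipped with probability $\gamma$, and Theorem~\ref{th:main} holds with
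\[
\xi=\log2-h(\eta),\qquad K=\log\frac1{2\gamma},\qquad C=\log\frac1{2\delta}.
\]

\emph{The order $n^{-1/2}$ cannot be improved in general.} Keep the same $Y$, but let the sensor observe $X$ together with an independent fair bit. The rate $R=\log2$ is below the entropy of this observation, yet it allows $X_1^n$ to be sent in full. So $\xi=I(X;Y)$, and $\beta_n(\epsilon,R)$ lies between the centralized optima with and without the extra bits. These two problems have the same log-likelihood ratio, with per-sample mean $I(X;Y)$ and variance $\sigma^2=\operatorname{Var}\imath(X;Y)>0$. By Strassen's theorem \cite{Strassen}, both have normalized exponent $I(X;Y)+\sigma\Phi^{-1}(\epsilon)n^{-1/2}+o(n^{-1/2})$, where $\Phi$ is the standard normal distribution function. For fixed $\epsilon<1/2$, the gap $\Delta_n(\epsilon)$ is thus eventually negative and of exact order $n^{-1/2}$.

\section{Summary and Concluding Remarks}
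\label{sec:final}

Both theorems of \cite{ESP} follow, with better rates, from a greedy choice of acceptance regions, Hoeffding's inequality and the weak converse. The greedy rule is an existence argument and is not computationally efficient. The bounds do not identify the exact coefficient of $n^{-1/2}$.

\appendices

\section{Proof of Theorem \ref{th:main}}
\label{app:main}

We begin with the construction of the test.

\begin{lemma}
\label{lem:greedy}
Let $V$ take finitely many values, with $V-\bX-\bY$, and let $a,b\in\mathbb{R}$. There is a test of rate $R$ with \textsc{Type II} error at most $e^{-b}$ and \textsc{Type I} error at most
\begin{equation}
\Pr[\imath(V;\bY)<b]+\Pr[\imath(V;\bX)>a]+e^{a-nR}.
\label{eq:oneshot}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Call a set $B\subseteq\mathbb{Y}^n$ \emph{small} if $P_Y^n(B)\le e^{-b}$, and write $W(B|\bx)=\Pr[\bY\in B\mid\bX=\bx]$. Given a list of small sets, let $s(\bx)$ be the largest value of $W(B|\bx)$ over the list, with $s=0$ for the empty list.

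Start from the empty list. As long as appending some small set raises $\E s(\bX)$ by more than $e^{-nR}$, append it. Since $0\le s\le1$, the procedure stops with at most $e^{nR}$ sets. From now on $s$ refers to the final list.

The encoder names a listed set that attains $s(\bx)$, and the detector accepts $H_0$ exactly when $\bY$ lies in that set. If the list is empty, the detector always rejects. Under $H_1$ the named set is small and independent of $\bY$, so the \textsc{Type II} error is at most $e^{-b}$. The \textsc{Type I} error equals $1-\E s(\bX)$.

To bound it, consider for each $v$ the set $B_v=\{\by:\imath(v;\by)\ge b\}$. It is small, because $P_Y^n(\by)\le e^{-b}P_{\bY|V}(\by|v)$ on $B_v$. Appending $B_v$ would raise $s(\bx)$ by
\[
g(v,\bx)=\max\{W(B_v|\bx)-s(\bx),\,0\}\in[0,1].
\]
The procedure has stopped, so
\begin{equation}
\sum_{\bx}P_X^n(\bx)\,g(v,\bx)\le e^{-nR}\qquad\text{for every }v.
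\label{eq:stop}
\end{equation}
Therefore
\begin{align*}
\Pr[\imath(V;\bY)\ge b]-\E s(\bX)
&=\E\big[W(B_V|\bX)-s(\bX)\big]\\
&\le\E\,g(V,\bX)\\
&\le\Pr[\imath(V;\bX)>a]+e^{a}\sum_{v,\bx}P_V(v)P_X^n(\bx)\,g(v,\bx)\\
&\le\Pr[\imath(V;\bX)>a]+e^{a-nR}.
\end{align*}
The first line uses the Markov chain. The third uses $g\le1$ where $\imath(v;\bx)>a$, and $P_{V\bX}(v,\bx)\le e^aP_V(v)P_X^n(\bx)$ elsewhere. The last uses \eqref{eq:stop}. Rearranging shows that $1-\E s(\bX)$ is at most \eqref{eq:oneshot}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the lower bound \eqref{eq:lower}]
Put
\[
\ell=\log\frac3\epsilon,\qquad t=K\sqrt{2n\ell},\qquad m=\Big\lfloor n-\frac{t+\ell}{R}\Big\rfloor .
\]
We claim that $-\log\beta_n(\epsilon,R)\ge m\xi-t$. If $m\le0$, this holds because $\beta_n\le1$.

Otherwise, let $(U_k,X_k,Y_k)$, $1\le k\le n$, be independent copies of $(U,X,Y)$. Apply Lemma~\ref{lem:greedy} with
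\[
V=U_1^m,\qquad a=mR+t,\qquad b=m\xi-t .
\]
The densities $\imath(V;\bY)=\sum_{k\le m}\imath(U_k;Y_k)$ and $\imath(V;\bX)=\sum_{k\le m}\imath(U_k;X_k)$ have means $m\xi$ and $mI(U;X)\le mR$. By Lemma~\ref{lem:hoeffding}, the first two terms of \eqref{eq:oneshot} are each at most $e^{-t^2/(2nK^2)}=e^{-\ell}$. So is the third term, since $a\le nR-\ell$. The \textsc{Type I} error is thus at most $3e^{-\ell}=\epsilon$, which proves the claim.

Finally, $0\le\xi\le R$ gives
\[
m\xi-t\ \ge\ \Big(n-\frac{t+\ell}{R}-1\Big)\xi-t\ \ge\ n\xi-2t-\ell-\xi .
\]
Dividing by $n$ yields \eqref{eq:lower}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the upper bound \eqref{eq:upper}]
Take an optimal test, with \textsc{Type I} error $\alpha\le\epsilon$ and \textsc{Type II} error $\beta=\beta_n(\epsilon,R)$. The divergence between the laws of $(f_n(\bX),\bY)$ under $H_0$ and $H_1$ is $I(f_n(\bX);\bY)$. Data processing and Lemma~\ref{lem:single} give
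\begin{equation}
(1-\alpha)\log\frac{1-\alpha}{\beta}+\alpha\log\frac{\alpha}{1-\beta}\le n\xi ,
\label{eq:dp}
\end{equation}
where terms with a factor $\alpha=0$ are read as zero. The left side is at least $(1-\epsilon)\log(1/\beta)-\log2$. This gives the second bound in \eqref{eq:upper}.

For the first bound we may assume $C<\infty$. The probabilities of any event under the two hypotheses then differ by a factor of at most $e^{nC}$. Rearranging \eqref{eq:dp},
\[
\log\frac{1-\alpha}{\beta}\le n\xi+\alpha\log\frac{1-\alpha}{\beta}+\alpha\log\frac{1-\beta}{\alpha}\le n\xi+2nC\epsilon .
\]
Add $\log\frac1{1-\alpha}\le\log\frac1{1-\epsilon}$ and divide by $n$.
\end{IEEEproof}

\section{Proofs of Theorems \ref{th:asym} and \ref{th:finite}}
\label{app:deduce}

\begin{IEEEproof}[Proof of Theorem \ref{th:asym}]
The hypotheses give $\epsilon_n\to0$ and $n^{-1}\log(3/\epsilon_n)\to0$. Hence the right side of \eqref{eq:lower} and the second bound in \eqref{eq:upper} both tend to zero.
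\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:finite}]
In cases i)--iii), the right side of \eqref{eq:lower} is $\mathcal{O}(\sqrt{(\log n)/n})$ in absolute value, which is $o(n^{-1/3}\log n)$. In case iv) it is $\mathcal{O}(n^{-(1-p)/2})$, which is $o(n^{-(1-p)/3}\log n)$. It is therefore absorbed by the $o(1)$ term in \eqref{eq:L1} or \eqref{eq:L2}. The other terms in those brackets are non-positive, so both inequalities follow.

For $\epsilon_n\le1/2$, the first bound in \eqref{eq:upper} gives
\[
\Delta_n(\epsilon_n)\le2C\sqrt{\epsilon_n}+\frac{\log2}{n}.
\]
This implies \eqref{eq:U1} because $\log2\le\log(1/\epsilon_n)$. It implies \eqref{eq:U2} because $\log2\le2\log n$ for $n\ge2$.
\end{IEEEproof}

\section{Proof of Lemma \ref{lem:single}}
\label{app:single}

\begin{IEEEproof}
Let $Z=f_n(\bX)$ and $V_k=(Z,X_1^{k-1})$. The pairs $(X_k,Y_k)$ are independent and $Z$ is a function of $\bX$. Hence $V_k-X_k-Y_k$ and $Y_1^{k-1}-V_k-Y_k$ are Markov chains. By the chain rule and data processing,
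\begin{align*}
nR\ge I(Z;\bX)&=\sum_{k=1}^nI(V_k;X_k),\\
I(Z;\bY)&=\sum_{k=1}^nI(Z,Y_1^{k-1};Y_k)\le\sum_{k=1}^nI(V_k;Y_k).
\end{align*}
Let $T$ be uniform on $\{1,\dots,n\}$ and independent of $(\bX,\bY)$. Set $V=(T,V_T)$ and $(X,Y)=(X_T,Y_T)$. Then $(X,Y)\sim P_{XY}$ and $V-X-Y$, with $I(V;X)\le R$ and $I(V;Y)\ge I(Z;\bY)/n$.

It remains to reduce the alphabet of $V$. Keep the conditional laws $P_{XY|V=v}$ fixed. Vary the weights $P_V(v)\ge0$, subject to the $|\mathbb{X}|+1$ linear equations that preserve $P_X$ and $H(X|V)$. These equations force the weights to sum to one, so they define a non-empty bounded polytope. The linear function $H(Y|V)$ is minimized at a vertex, and a vertex has at most $|\mathbb{X}|+1$ non-zero weights. The resulting variable is admissible in \eqref{eq:xi}, and $I(V;Y)$ has not decreased. Thus $I(Z;\bY)/n\le\xi(R)$.
\end{IEEEproof}

\end{document}
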